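\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Critical dimension of forward-reverse simulation]
{The critical dimension of non-nested forward-reverse simulation for the Schr\"odinger bridge problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a Schr\"odinger bridge in $\R^d$ whose marginals are known and whose reference process can only be simulated. We ask when a non-nested procedure can compute its finite dimensional distributions with the Monte Carlo accuracy $N^{-1/2}$. Suppose that $r$ forward or reverse trajectories leave each of $N$ random starting points, that they are recorded over $m$ time steps, and that the transition densities are $\beta$-H\"older. We prove that root-$N$ accuracy is attainable if and only if
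\[
d\le 2\beta\min(r+1,\,m+2).
\]
So a fixed number of repeats and of recorded times suffices in any dimension and for any $\beta>0$, and neither can replace the other. We also find the critical dimensions for the value of a Schr\"odinger potential and for pinned bridges. Without repeats, and above the critical dimension $4\beta$, the minimax rate is exactly $N^{-4\beta/(4\beta+d)}$.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Schr\"odinger asked how a cloud of independent particles has most probably moved, given its distribution at two instants; see \cite{Leo} for a survey. If the particles follow a Markov process in $\R^d$ with transition density $q$, and the observed densities are $\rho_0$ and $\rho_T$, the answer is the Schr\"odinger bridge $X^\mu$. Its endpoints have the law
\begin{equation}\label{eq:mu}
\mu(dx,dz)=\nu_0(x)\,q(0,x;T,z)\,\nu_T(z)\,dx\,dz,
\end{equation}
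where the \emph{potentials} $\nu_0,\nu_T$ are fitted to the marginals. Given its endpoints, $X^\mu$ moves like the reference process.

Belomestny and Schoenmakers \cite{BS25} treat the case where $q$ is unknown, but the reference process and its reverse process in the sense of \cite{MSS} can be simulated. Their procedure for the potentials is \emph{non-nested}: trajectories are generated once, from random starting points, and none is restarted. For H\"older smoothness $\beta\in(1,2]$ they give the rate $N^{-\beta/(2\beta+d)}$ in Hilbert's metric, with a lower bound of the same order. They then propose to compute expectations under $X^\mu$ by combining the estimated potentials with the forward-reverse method of \cite{BS14}.

The lower bound in \cite{BS25} multiplies $q(0,x;T,z)$ by a function of $x$ and a function of $z$. This changes the potentials but leaves $\mu$ as it is. It is therefore natural to ask: \emph{when can non-nested simulation compute the bridge itself with accuracy $N^{-1/2}$?}

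The answer depends on two features of the simulation. One is the number $r$ of trajectories drawn from each random starting point. The other is the number $m$ of time steps over which a trajectory is recorded. Both are fixed as $N\to\infty$, and the regression scheme of \cite{BS25} has $r=m=1$. We prove that root-$N$ accuracy is attainable exactly in the following dimensions.
\begin{center}
\medskip
\begin{tabular}{ll}
\hline
Quantity & Root-$N$ if and only if\\
\hline
expectation under the Schr\"odinger bridge & $d\le2\beta\min(r+1,m+2)$\\
potential at a given point & $d\le2\beta\min(r+1,m+1)$\\
transition density and pinned bridge ($m\ge2$) & $d\le 2\beta m$\\
\hline
\end{tabular}
\medskip
\end{center}
In the last two lines, trajectories are also started from the given points. As an example, for $\beta=2$ and $d=20$, bridge expectations require four repeats and two intermediate times, and these are enough.

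Let us sketch why intermediate times help. Write the transition operator over three steps as $Q_1Q_2Q_3$, and let $K$ denote smoothing with bandwidth $\delta$. The classical forward-reverse estimator joins two trajectories at one time, and so estimates $Q_1KQ_2Q_3$, say. But
\[
Q_1Q_2Q_3=Q_1KQ_2Q_3+Q_1Q_2KQ_3-Q_1KQ_2KQ_3+Q_1(I-K)Q_2(I-K)Q_3 .
\]
The first three terms can be estimated by joining independent path segments. For $\delta=N^{-1/d}$ the variance is $O(1/N)$ for any fixed number of joins. The last term is a product of smoothing errors, and each further step makes it smaller. The Schr\"odinger system is nonlinear, and we approximate its solution by integrals indexed by trees in place of a single chain. The trajectories from one starting point reproduce a star with at most $r$ arms. The smallest trees that they cannot reproduce are a star with $r+1$ edges and a path with $m+2$ edges that changes its direction in time twice. Each of these two trees gives rise to a lower bound.

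Forward-reverse estimation was introduced by Milstein, Schoenmakers and Spokoiny \cite{MSS} for transition densities, and extended to pinned diffusions by Bayer and Schoenmakers \cite{BS14}. Their estimators are root-$N$ accurate for $d\le4$. As noted in \cite{BS14}, higher order kernels lift this restriction, but the smoothness required then grows with $d$. Other methods, such as parametrix expansions \cite{BK} and exact simulation of bridges \cite{BJL}, work with the coefficients of an SDE and not just with its trajectories. Statistical work on the Schr\"odinger problem mostly concerns a known kernel and sampled marginals. In that setting Rigollet and Stromme \cite{RS} prove parametric rates in every dimension; see also \cite{PN,BNPS,Bel}. Here the roles are reversed.

Our tools come from the estimation of nonlinear functionals. The threshold $d=4\beta$ and the rate $N^{-4\beta/(4\beta+d)}$ are known for integral functionals of a density from Bickel and Ritov \cite{BR}, Birg\'e and Massart \cite{BM}, and Kerkyacharian and Picard \cite{KP}. Expanding around a pilot estimate and estimating the terms by $U$-statistics is the method of \cite{BM,KP} and of Robins et al.\ \cite{RLTV}. Products of smoothing errors also appear in superconvergent projection methods for integral equations \cite{Kul}. In the lower bounds we condition on cells, as in \cite{RTLV}, and match moments, as in \cite{LNS}. What is new, to our knowledge, is that repeats and intermediate times can take the place of smoothness, together with the exact thresholds.

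Section~\ref{sec:set} fixes the setting, and Section~\ref{sec:proc} describes the estimator. The upper and lower bounds are stated in Section~\ref{sec:conv} and proved in Section~\ref{sec:proofs}. Two appendices contain a variance bound and an explicitly solvable Schr\"odinger system.

\section{Schr\"odinger system and sampling scheme}\label{sec:set}

Fix a grid $0=t_0<\dots<t_m=T$ and write $q_i(x,y)=q(t_{i-1},x;t_i,y)$ and $q(x,z)=q(0,x;T,z)$. The marginals $\rho_0,\rho_T$ are known bounded densities with compact supports $\sS_0,\sS_T$. For $\beta=l+\beta'$ with $l\in\mathbb N_0$ and $\beta'\in(0,1]$, let $\mathcal H^\beta$ be the H\"older space $C^{l,\beta'}$. Let $U_x$ be the unit ball around $x$.

\begin{assump}\label{ass}
The following holds for some constant $B\ge1$.
\begin{enumerate}
\item[(i)] For all $i$ and all $x,y\in\R^d$,
\[
\|q_i(\cdot,y)\|_{\mathcal H^\beta(U_x)}+\|q_i(x,\cdot)\|_{\mathcal H^\beta(U_y)}\le Be^{-|x-y|^2/B}.
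\]
\item[(ii)] We have $q\ge1/B$ on $\sS_0\times\sS_T$.
\item[(iii)] There is a reverse process $(Y^z,\mathcal Y^z)$ with $0\le\mathcal Y^z\le B$ such that, for $i<m$, Borel $\Phi\ge0$ and $y_m=z$,
\begin{equation}\label{eq:rev}
\E\bigl[\Phi(Y^z_{T-t_i},\dots,Y^z_{T-t_{m-1}})\,\mathcal Y^z_{T-t_i}\bigr]
=\int\Phi(y_i,\dots,y_{m-1})\prod_{l=i+1}^mq_l(y_{l-1},y_l)\,dy_{l-1}.
\end{equation}
\end{enumerate}
\end{assump}

For the reverse diffusion of \cite{MSS}, identity \eqref{eq:rev} is \cite[Thm.~3.2]{BS14}. The assumption also covers generators $\nabla\cdot A\nabla$ with $A$ symmetric, bounded, uniformly elliptic and merely measurable. In that case (i) and (ii) hold for some $\beta>0$ by the estimates of Nash \cite{Nash} and Aronson \cite{Aro}, and the process is its own reverse with $\mathcal Y\equiv1$.

Let $\sS$ be the disjoint union of $\sS_0$ and $\sS_T$. For bounded $f$ on $\sS$ put
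\[
\cE f(x)=\int q(x,z)f(z)\rho_T(z)\,dz\quad(x\in\sS_0),\qquad
\cE f(z)=\int q(x,z)f(x)\rho_0(x)\,dx\quad(z\in\sS_T).
\]
With $\nu_0=a\rho_0$ and $\nu_T=a\rho_T$, the Schr\"odinger system becomes the quadratic equation
\begin{equation}\label{eq:sys}
a\,\cE a=1\quad\text{on }\sS .
\end{equation}
For any measurable kernel lying between two positive constants, \eqref{eq:sys} has a solution that is bounded above and away from zero. It is unique up to the change $(\nu_0,\nu_T)\to(c\nu_0,\nu_T/c)$; see \cite{CGP,CL}. If we require $\int\nu_0=\int\nu_T$, then \eqref{eq:sys} shows that the bounds on $a$ depend only on those on the kernel. As in \cite{BS25}, let $g^\star$ be the multiple of $1/a$ on $\sS_T$ with integral one.

Fix $x^\circ\in\sS_0$, $z^\circ\in\sS_T$ and a Borel function $F$ on $(\R^d)^{m+1}$ with $|F|\le1$. We estimate three quantities, indexed by the number $k$ of fixed endpoints:
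\begin{align}
\Psi_0&=\E F(X^\mu_{t_0},\dots,X^\mu_{t_m})
=\int F(y)\,(a\rho_0)(y_0)\,(a\rho_T)(y_m)\prod_{i=1}^mq_i(y_{i-1},y_i)\,dy,\label{eq:psi0}\\
\Psi_1&=g^\star(z^\circ)=\cE a(z^\circ)\Big/\int_{\sS_T}\cE a(z)\,dz,\label{eq:psi1}\\
\Psi_2&=\int F(y)\prod_{i=1}^mq_i(y_{i-1},y_i)\,dy_1\cdots dy_{m-1},\qquad y_0=x^\circ,\ y_m=z^\circ.\label{eq:psi2}
\end{align}
For $k=2$ we always assume $m\ge2$. The choice $F=1$ in \eqref{eq:psi2} gives $q(x^\circ,z^\circ)$, and expectations under the pinned bridge are ratios of two such integrals. We set
\[
p_0=\min(r+1,m+2),\qquad p_1=\min(r+1,m+1),\qquad p_2=m.
\]

A \emph{forward bundle} consists of a starting point with density $\phi(x)\propto e^{-|x|}$ and $r$ conditionally independent forward trajectories from it, recorded on the grid. A \emph{reverse bundle} is defined in the same way with $(Y,\mathcal Y)$. The data are $N$ forward and $N$ reverse bundles. For $k\ge1$ we add $N$ reverse trajectories from $z^\circ$, and for $k=2$ also $N$ forward trajectories from $x^\circ$. All these are independent. The minimax risk is
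\[
\cR_N(\Psi_k)=\inf_{\widehat\Psi}\,\sup\,\bigl(\E|\widehat\Psi-\Psi_k|^2\bigr)^{1/2},
\]
where the supremum is over all reference chains on the grid, and their reverse processes, that satisfy Assumption~\ref{ass}. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,m,r,\beta,B$, the marginals and the starting densities.

\section{Non-nested approximation procedure}\label{sec:proc}

We split the data into a bounded number of blocks of size $n\asymp N$ and use no block twice. For $\Psi_2$ the first of the following steps is not needed.

\subsection{Polynomial approximation}
Partition $\R^d$ into cubes of side $N^{-1/(8d)}$. For $x\in\sS_0$ in the cube $V$ and $z\in\sS_T$ in the cube $V'$, let $\widetilde q(x,z)$ be the histogram
\[
\frac1{n|V||V'|}\sum_{j=1}^n\frac{1\{X^j_0\in V,\ X^j_T\in V'\}}{\phi(X^j_0)},
\]
truncated to $[1/B,B]$. It uses one trajectory from each of $n$ forward bundles. Let $\widetilde\cE$ and $\widetilde a$ be the operator and the normalized solution of \eqref{eq:sys} for $\widetilde q$. Put
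\[
Pf=\widetilde a\,\cE(\widetilde af),\qquad \widetilde Pf=\widetilde a\,\widetilde\cE(\widetilde af),\qquad
\Pi f=\tfrac12\langle\chi,f\rangle\chi,
\]
where $\chi=1_{\sS_0}-1_{\sS_T}$ and $\langle f,g\rangle=\int_{\sS_0}fg\rho_0+\int_{\sS_T}fg\rho_T$. Consider Newton's iteration with frozen derivative,
\begin{equation}\label{eq:newton}
u_0=1,\qquad u_{j+1}=u_j+G(1-u_jPu_j),\qquad G=(I+\widetilde P+\Pi)^{-1}.
\end{equation}
We stop after $J=\lceil4d/\min(\beta,1)\rceil$ steps and set $a_J=\widetilde au_J$. This function still depends on the unknown $q$, but it is a polynomial in $q$ of a special form.

A \emph{diagram} is a finite forest whose vertices carry times in $\{0,\dots,m\}$ and whose edges join consecutive times. Vertices of time $0$ or $m$ are called \emph{terminal}. Every other vertex has exactly one earlier and one later neighbour. Each vertex $v$ has a variable $y_v\in\R^d$. A terminal leaf may be \emph{pinned}, which means that its variable equals $x^\circ$ (at time $0$) or $z^\circ$ (at time $m$). For an edge $e$ from $v$ at time $i-1$ to $v'$ at time $i$ put $q_e=q_i(y_v,y_{v'})$. A \emph{diagram integral} is an integral over the unpinned variables,
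\begin{equation}\label{eq:I}
\mathcal I=\int w(y)\prod_eq_e\,dy,
\end{equation}
where the weight $w$ is known, $|w|\le C$, and $w=0$ unless all terminal variables lie in $\sS_0\cup\sS_T$. Thus $\Psi_2$ is a diagram integral over a path with both ends pinned.

\begin{lemma}\label{lem:newton}
The operator $G$ exists. Outside an event of probability $O(1/N)$, some solution $a\asymp1$ of \eqref{eq:sys} satisfies $\|a_J-a\|_\infty\lesssim N^{-1/2}$. If $a$ is replaced by $a_J$, then \eqref{eq:psi0} and the numerator and denominator of \eqref{eq:psi1} become sums of boundedly many diagram integrals of bounded size, with weights computed from $\widetilde q$. The diagrams of the numerator have one pinned vertex and the others have none.
\end{lemma}

\subsection{Cutting the diagrams}
Let $K$ be a bounded kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Put $K_\delta=\delta^{-d}K(\cdot/\delta)$ and $\delta=N^{-1/d}$. Let $\bar q_e$ be the convolution of $q_e$ with $K_\delta$ in each of its unpinned variables, and let $\Delta_e=q_e-\bar q_e$. Summing over all sets $A$ of edges, we have
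\begin{equation}\label{eq:IA}
\mathcal I=\sum_A\mathcal I_A,\qquad \mathcal I_A=\int w\prod_{e\in A}\Delta_e\prod_{e\notin A}\bar q_e\,dy .
\end{equation}
We keep the terms with $|A|<p_k$ and multiply out the differences $\Delta_e$ in them.

Convolving $q_e$ with a kernel $L$ in the variable $y_v$ amounts to detaching $e$ from $v$, giving $e$ a new end vertex with a variable $u$, and inserting the factor $L(y_v-u)$. We call this a \emph{cut at $v$}. A set of cuts splits the diagram into isolated vertices and components with at least one edge, which we call \emph{pieces}. The retained terms are thus signed sums of \emph{cut integrals}
\begin{equation}\label{eq:cut}
\int w(y)\prod_{\text{cuts }\ell}L_\ell(y_{v(\ell)}-u_\ell)\prod_{\text{pieces }\Gamma}q_\Gamma\,dy\,du,
\end{equation}
where $q_\Gamma$ is the product of the transition densities along the edges of $\Gamma$.

A \emph{hub} of a piece is a pinned vertex, or a terminal vertex of degree at least two in that piece. A piece is \emph{observable} if it has no hub, or a single hub of degree at most $r$.

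\begin{lemma}\label{lem:obs}
All pieces arising from the terms with $|A|<p_k$ are observable.
\end{lemma}

\begin{proof}
An edge outside $A$ forms a piece by itself. Since $p_k\ge2$, every piece has fewer than $p_k$ edges. Two hubs are joined by a path of at least $m$ edges, and each of them that is unpinned has a further edge. A piece with two hubs would therefore have at least $m+2-k\ge p_k$ edges. A pinned hub has degree one. Unpinned hubs occur only for $k\le1$, and their degree is at most $p_k-1\le r$.
\end{proof}

\subsection{Monte Carlo step}
An observable piece $\Gamma$ is a path with increasing times, or a union of at most $r$ monotone paths (arms) leaving its hub. We read off positions $U_\Gamma$ for its unpinned vertices, and a weight $W_\Gamma$, as follows.
\begin{itemize}
\item If the hub has time $0$, use one forward trajectory for each arm, and $W_\Gamma=1/\phi(X_0)$.
\item If the hub has time $m$, use one reverse trajectory for each arm. Then $W_\Gamma$ is $1/\phi(Y_0)$ times the product of the weights $\mathcal Y$ at the ends of the arms.
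\item If there is no hub and the path runs from time $i$ to time $j$, use the positions $Y_{T-t_i},\dots,Y_{T-t_j}$ of one trajectory of a reverse bundle, and $W_\Gamma=\mathcal Y_{T-t_i}/\phi(Y_0)$.
\end{itemize}
For an unpinned hub the trajectories come from one bundle. For a pinned hub we take a trajectory from the pinned point and omit the factor $1/\phi$. In all cases, for Borel $\Phi\ge0$,
\begin{equation}\label{eq:piece}
\E[W_\Gamma\Phi(U_\Gamma)]=\int\Phi\, q_\Gamma\,du,\qquad
\E[W_\Gamma^2\Phi(U_\Gamma)]\lesssim\int\Phi\, q_\Gamma\,e^{|u|}\,du .
\end{equation}
If there is a hub, this follows at once from the Markov property, \eqref{eq:rev} and $\mathcal Y\le B$. If there is none, we also integrate out $y_m,\dots,y_{j+1}$, using $\int q_l(x,y)\,dy=1$ and $\int q_l(x,y)e^{|y|}dy\lesssim e^{|x|}$. This is why inner segments are taken from reverse trajectories: forward ones would bring in the unknown density of $X_{t_i}$.

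If all pieces are observable and are sampled independently, \eqref{eq:piece} shows that
\begin{equation}\label{eq:H}
H=\prod_\Gamma W_\Gamma\int w(y)\prod_\ell L_\ell(y_{v(\ell)}-u_\ell)\prod_{v\text{ isolated}}dy_v
\end{equation}
is unbiased for \eqref{eq:cut}. Here the variables of each piece $\Gamma$ are set to $U_\Gamma$. We give each piece its own block of $n$ samples and average $H$ over all ways of choosing one sample per piece. Adding these averages with their signs yields an estimate of $\mathcal I$, and hence an estimate $\widehat\Psi_k$. Finally we truncate $\widehat\Psi_0$ to $[-1,1]$. For $\widehat\Psi_1$ we truncate numerator and denominator to an interval $[c,C]$ containing their true values.

\section{Convergence analysis}\label{sec:conv}

\subsection{Upper bounds}
\begin{theorem}\label{thm:up}
Under Assumption~\ref{ass}, for $k=0,1,2$,
\[
\bigl(\E|\widehat\Psi_k-\Psi_k|^2\bigr)^{1/2}\lesssim N^{-1/2}+N^{-p_k\beta/d}.
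\]
\end{theorem}

No smoothness of $F$ or of the marginals is required. With two additional bandwidths the result for $r=1$ can be improved.

\begin{proposition}\label{prop:r1}
If $r=1$, $k\le1$ and $d>4\beta$, then $\cR_N(\Psi_k)\lesssim N^{-4\beta/(4\beta+d)}$.
\end{proposition}

\subsection{Lower bounds}
\begin{theorem}\label{thm:low}
Let $\rho_0,\rho_T$ be uniform on $[0,1]^d$, let $x^\circ=z^\circ=(\frac14,\dots,\frac14)$, and let $B\ge B_0(d,m,r,\beta)$. For each $k\in\{0,1,2\}$ with $d>2p_k\beta$ there is a smooth $F$, depending only on the endpoints, such that for large $N$
\[
\cR_N(\Psi_k)\gtrsim N^{-2p_k\beta/(2p_k\beta+d)}.
\]
This remains true if the forward and reverse bundles are started from any other fixed bounded densities.
\end{theorem}

The exponent here is smaller than $1/2$. Combining the three results gives the following.

\begin{corollary}\label{cor}
Let $B\ge B_0$. Then $\cR_N(\Psi_k)=O(N^{-1/2})$ for all choices of $\rho_0,\rho_T,x^\circ,z^\circ,F$ if and only if $d\le2p_k\beta$. If $r=1$, $k\le1$ and $d>4\beta$, the worst case rate is exactly $N^{-4\beta/(4\beta+d)}$, for every $m$.
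\end{corollary}

\begin{remark}
For $p_k\ge3$ and $d>2p_k\beta$ the exponents in Theorems~\ref{thm:up} and~\ref{thm:low} differ, and we do not know the exact rate. We count trajectories and not arithmetic operations, and our constants grow quickly with $d/\beta$. As in \cite{BS25}, the lower bound concerns a H\"older class of kernels, and these need not come from a diffusion. It does not cover procedures that restart trajectories or let $r$ grow with $N$. Finally, the upper bounds for $\Psi_1$ do not conflict with the lower bound of \cite{BS25}, since they use trajectories started at the point of evaluation.
\end{remark}

\section{Proofs}\label{sec:proofs}

We may assume throughout that $N$ is large.

\subsection{Proof of Lemma~\ref{lem:newton}}
The operator $\widetilde P$ is symmetric, $\widetilde P1=1$ and $\widetilde P\chi=-\chi$. So it preserves the space of bounded functions orthogonal to $1$ and $\chi$. These functions have mean zero on both $\sS_0$ and $\sS_T$. The kernel $\widetilde a(x)\widetilde q(x,z)\widetilde a(z)$ is at least $c$, so on this space $\widetilde P$ has norm at most $1-c$ in the supremum norm. On $1$ and $\chi$ the operator $I+\widetilde P+\Pi$ acts as multiplication by $2$ and $1$. Hence $G$ exists and $\|G\|\le C$. Moreover, $G-I=-G(\widetilde P+\Pi)$ is an integral operator with a kernel bounded by $C$.

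Put $\eta=\sup_{\sS_0\times\sS_T}|\widetilde q-q|$ and $\gamma=\min(\beta,1)/(8d)$. By Assumption~\ref{ass}(i), $q\le B$ and $q$ is H\"older of order $\min(\beta,1)$. The bias of the histogram is therefore $O(N^{-\gamma})$. Its summands are $O(N^{1/4})$ and there are $O(N^{1/4})$ pairs of cubes. By Hoeffding's inequality, each value deviates from its mean by more than $N^{-1/8}$ with probability at most $2\exp(-cN^{1/4})$. So $\eta\lesssim N^{-\gamma}$ outside an event of probability $O(1/N)$.

Let $\varrho_j=1-u_jPu_j$ and $f_j=G\varrho_j$. Fubini's theorem gives $\langle\chi,\varrho_j\rangle=0$. Pairing $(I+\widetilde P+\Pi)f_j=\varrho_j$ with $\chi$, we get $\Pi f_j=0$. Hence $\varrho_j=f_j+\widetilde Pf_j$ and
\[
\varrho_{j+1}=f_j(1-Pu_j)+(\widetilde Pf_j-u_jPf_j)-f_jPf_j .
\]
Since $\|P-\widetilde P\|\lesssim\eta$, it follows that
\[
\|\varrho_0\|_\infty\lesssim\eta,\qquad
\|\varrho_{j+1}\|_\infty\lesssim\bigl(\eta+\|u_j-1\|_\infty+\|\varrho_j\|_\infty\bigr)\|\varrho_j\|_\infty .
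\]
For small $\eta$, induction gives $\|\varrho_j\|_\infty\le2^{-j}\|\varrho_0\|_\infty$ and $\|u_j-1\|_\infty\lesssim\eta$, and then $\|\varrho_j\|_\infty\le(C\eta)^{j+1}$. So $u_j$ converges to some $u$ close to $1$, and $a=\widetilde au$ solves \eqref{eq:sys}. As $\gamma J\ge1/2$, we obtain $\|a_J-a\|_\infty\lesssim\eta^{J+1}\lesssim N^{-1/2}$.

For the last assertion, consider finite sums of functions on $\sS$ of the form
\[
y_0\mapsto\int w(y_0,\dots,y_l)\prod_{(i,j)}q(y_i,y_j)\,dy_1\cdots dy_l .
\]
Here each variable is restricted to $\sS_0$ or to $\sS_T$, the pairs $(i,j)$ are the edges of a forest with root $0$, and $w$ is bounded and computed from $\widetilde q$. This class contains $\widetilde a$. It is closed under products (identify the roots) and under $\cE$ (join a new root to the old one). It is also closed under $G-I$ (add an isolated new root and absorb the kernel into $w$). By \eqref{eq:newton} it contains $a_J$. Now insert $a_J$ into \eqref{eq:psi0} and \eqref{eq:psi1}, and split each factor $q$ into $m$ steps by the Chapman--Kolmogorov equation. This produces diagrams. The root of $\cE a_J$ is a leaf, so it can be pinned at $z^\circ$. \qed

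\subsection{Proof of Theorem~\ref{thm:up}}
Let $\delta'\le1$. Taylor's formula and Assumption~\ref{ass}(i) give, for convolution in either variable,
\begin{equation}\label{eq:taylor}
|(q_i-K_{\delta'}*q_i)(x,y)|\lesssim(\delta')^\beta e^{-c|x-y|^2}.
\end{equation}
Further convolutions with such kernels preserve a bound of this form. Smoothing one variable at a time, we find that $|\bar q_e|$ and $\delta^{-\beta}|\Delta_e|$ are both at most $Ce^{-c|x-y|^2}$. The terminal variables range over a compact set, so
\begin{equation}\label{eq:bias}
|\mathcal I_A|\lesssim\delta^{\beta|A|}.
\end{equation}
The terms omitted from \eqref{eq:IA} thus add up to $O(N^{-p_k\beta/d})$.

Now condition on $\widetilde q$. By Lemma~\ref{lem:obs}, each retained cut integral is estimated without bias. All bandwidths equal $N^{-1/d}$, so Lemma~\ref{lem:var} in Appendix~\ref{app:var} bounds each variance by $C/N$. This proves the theorem for $k=2$. For $k\le1$ we add the error $O(N^{-1/2})$ from Lemma~\ref{lem:newton}. Because of the truncation, the exceptional event contributes $O(1/N)$ to the mean square error, and the ratio in \eqref{eq:psi1} is a Lipschitz function of its two terms. \qed

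\subsection{Proof of Proposition~\ref{prop:r1}}
Put $\delta_2=N^{-2/(4\beta+d)}$ and $\delta_3=(\delta\delta_2)^{1/2}$, so that $\delta^2\le\delta_2\le\delta_3\le\delta$. As in the previous proof, it suffices to estimate each $\mathcal I_A$ with root mean square error $O(\delta_2^{2\beta})$. For $|A|\le1$ this has been done. For $|A|\ge4$ the estimate zero is enough, by \eqref{eq:bias}.

Let $|A|=j\in\{2,3\}$. Call a terminal vertex $v$ \emph{crowded} if it lies on $n_v\ge2$ edges of $A$. For each such vertex and edge, split the factor $\Delta_e$ into its convolution with $K_{\delta_j}$ in the variable $y_v$ and a remainder. Multiply out, and discard the terms in which two or more remainders occur at the same vertex. These remainders belong to different edges. By \eqref{eq:taylor}, each discarded term is
\[
O\bigl(\delta_j^{2\beta}\delta^{(j-2)\beta}\bigr)=O(\delta_2^{2\beta}).
\]

The other terms are signed sums of cut integrals with at most one uncut edge at each terminal vertex. The only possible hub is then the pinned vertex, so all pieces are observable. The cut kernels are $K_\delta$ and $K_\delta*K_{\delta_j}$, which have bandwidth of order $\delta$, and $K_{\delta_j}$. The last one occurs only at crowded vertices, and at most $n_v$ times at $v$. If it occurs $n_v$ times, then $v$ is isolated. Since $A$ is a forest, $\sum(n_v-1)\le j-1$, where the sum is over the crowded vertices. Lemma~\ref{lem:var} now bounds the variance by a constant times
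\[
N^{-1}(N\delta_j^d)^{-(j-1)}=N^{-2}\delta_2^{-d}=\delta_2^{4\beta},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:low}}
Write $p=p_k$. We construct two families of chains, indexed by $\theta=\pm1$ and a random parameter $\omega$. We show that the two mixtures over $\omega$ cannot be told apart, although the value of $\Psi_k$ differs between them.

\medskip\noindent\emph{Step 1: Construction.}
Let $D=[0,1]^d$, $D'=[0,\frac12]^d$ and $D^+=[-2,2]^d$. Fix a smooth $f\not\equiv0$ with values in $[0,1]$ and support in $D\setminus D'$. We take $F(y)=f(y_0)f(y_m)$ for $k=0$ and $F=1$ otherwise.

Choose a smooth, nonnegative, compactly supported $\varphi$ with $\varphi=1$ on $D^+$ whose translates $\varphi_j=\varphi(\cdot-6j)$, $j\in\mathbb Z^d$, sum to one. Let $\kappa$ be the Markov kernel proportional to $\sum_{j,l}e^{-|j-l|^2}\varphi_j(x)\varphi_l(y)$. It is symmetric and positive, and all its derivatives have Gaussian decay in $x-y$. For each $x$, the function $\kappa(x,\cdot)$ is constant on $D^+$.

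A \emph{channel} is a list $(f_0,\dots,f_m)$ of functions with support in $D^+$ and integral zero, together with coefficients $(c_1,\dots,c_m)$. Given some channels, we put
\[
q_i(x,y)=\kappa(x,y)+\sum_{\text{channels}}c_if_{i-1}(x)f_i(y).
\]
Suppose that at each time $0<i<m$ the functions of different channels are orthogonal. Since $\kappa$ annihilates all $f_i$, we then have on $D\times D$, with a constant $\kappa_m>0$,
\begin{equation}\label{eq:chan}
q(x,z)=\kappa_m+\sum_{\text{channels}}f_0(x)f_m(z)\prod_{i=1}^mc_i\prod_{i=1}^{m-1}\|f_i\|_2^2 .
\end{equation}

Let $1/(2h)$ be a large integer and put $\eps=h^\beta$. Divide $D'$ into cubes $V$ of side $h$, called \emph{cells}. Divide each cell along the first coordinate into $M\ge2$ equal slabs, numbered by $j\in\mathbb Z_M$. Fix a smooth $\psi\ge0$ with maximum one and support in $(0,1/M)\times(0,1)^{d-1}$, and let $\psi_{V,j}$ be its rescaled copy in slab $j$ of $V$. With independent $\omega_{i,V}$, uniform on $\mathbb Z_M$, put
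\begin{equation}\label{eq:s}
s_i=\sum_V\sum_{j\in\mathbb Z_M}\cos\Bigl(\frac{2\pi(j+\omega_{i,V})}M+\vartheta\Bigr)\psi_{V,j}.
\end{equation}
Then $\int s_i=0$, and the distribution of the values of $s_i$ on $D$ depends on neither $\omega$ nor $h$. Let $\gamma_0>0$ be a small constant. At least one of the following two cases applies.

\emph{Case A: $p=m+2-k$.} Take $M=2$ and $\vartheta=0$. If $k\ge1$, replace $s_m$ by the nonrandom function $\psi_{V,0}-\psi_{V,1}$, where the single cell $V\subset D'$ is placed so that $s_m(z^\circ)=1$. If $k=2$, do the same for $s_0$ and $x^\circ$. Choose smooth orthogonal functions $b,b'$ of equal $L^2$ norm, with support in $D^+$ and integral zero, that equal one on $D$. The channels are
\begin{align*}
&(s_0,s_1,\dots,s_m)&&\text{with coefficients }(\theta\eps,\eps,\dots,\eps),&&\text{called the \emph{main channel}},\\
&(s_0,b,\dots,b)&&\text{with coefficients }(\eps,\gamma_0,\dots,\gamma_0),&&\text{present if $s_0$ is random},\\
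&(b',\dots,b',s_m)&&\text{with coefficients }(\gamma_0,\dots,\gamma_0,\eps),&&\text{present if $s_m$ is random}.
\end{align*}

\emph{Case B: $k\le1$ and $p=r+1$.} Take $M=r+1$, with $\vartheta=0$ for $\theta=1$ and $\vartheta=\pi/M$ for $\theta=-1$. Use only the second channel, and now let $b$ equal $f$ on $D$.

In both cases $\kappa/2\le q_i\le2\kappa$ for small $h$ and $\gamma_0$, and the $\mathcal H^\beta$ norms of $\eps s_i$ are bounded. The $q_i$ integrate to one in each variable, so the chain with the transposed kernels is a reverse process with $\mathcal Y\equiv1$. Hence Assumption~\ref{ass} holds with some $B_0(d,m,r,\beta)$.

\medskip\noindent\emph{Step 2: Reduction to slab numbers.}
We may assume that the starting densities are constant on $D'$. Indeed, any bounded density is at most $C$ times a bounded density of this kind, with $C$ an integer. Rejection sampling turns $2CN$ bundles of the latter type into $N$ of the former, with probability tending to one.

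Call each bundle, and each trajectory from $x^\circ$ or $z^\circ$, a \emph{unit}. There are $O(N)$ units, and they are independent given $\omega$. The \emph{points} of a unit are its recorded positions, except for a fixed starting point. If a point at time $i$ lies in a cell used by $s_i$, its \emph{label} is its slab number. Let $\mathcal G$ denote the data with the labels erased, that is, with each such point translated to slab $0$ of its cell.

We claim that the law of $\mathcal G$ depends on neither $\theta$ nor $\omega$. The density of an erased unit is the sum of the original density over all labels. Expand the product of the $q_i$ into monomials. These depend on the labels only through powers $s_i(y)^l$ at the points $y$. The sum of $s_i(y)^l$ over the label of $y$ does not depend on $\omega$, and it vanishes for $l=1$. In Case~B we have $l\le r<M$, so the sum does not depend on $\vartheta$ either. In Case~A, consider a monomial that uses the main channel along some trajectory. The last such step, in the direction of simulation, ends at a point where $s_i$ occurs to the first power. The monomial therefore sums to zero, and the remaining ones do not contain $\theta$. This proves the claim. In particular, $\omega$ is independent of $\mathcal G$.

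Link two units if they have points in the same cell at the same time, and call the connected components \emph{clusters}. Different clusters involve disjoint sets of the $\omega_{i,V}$, so their labels are independent given $\mathcal G$. For a cluster of $l$ units, the conditional probability of a vector of labels is
\begin{equation}\label{eq:pi}
\pi_\theta=Z^{-1}\,\E_\omega\prod_{\text{transitions}}\frac{q_i}{\kappa},\qquad c^l\le Z\le C^l,
\end{equation}
where $Z$ depends only on $\mathcal G$. The product has at most $lrm$ factors. Each lies in $[\frac12,2]$ and is affine in $\eps$ with bounded coefficients.

\medskip\noindent\emph{Step 3: The mixtures are close.}
We first show that the monomials in \eqref{eq:pi} of degree less than $p$ in $\eps$ have the same mean for $\theta=1$ and $\theta=-1$.

In Case~B, such a monomial is a trigonometric polynomial of degree less than $M$ in each of the angles $2\pi\omega_{0,V}/M+\vartheta$. Its mean does not depend on $\vartheta$.

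In Case~A, changing the sign of one random $s_i$ preserves the joint law of the $s_i$. A monomial with nonzero mean thus has even degree in each random $s_i$. If it depends on $\theta$, it uses the main channel an odd number of times at step $1$. By parity at times $1,\dots,m-1$, the same is then true at every step. By parity at time $0$ it contains a factor $\eps s_0b$ if $s_0$ is random, and likewise a factor $\eps b's_m$ if $s_m$ is random. So its degree is at least $m+2-k=p$.

Consequently $|\pi_1-\pi_{-1}|\le C^l\eps^p$, while $\pi_{-1}\ge c^l$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, we see that the cluster contributes at most $C^l\eps^{2p}$.

Suppose that a cluster is a single unit, that no two of its points share a cell at the same time, and that none lies in the cell of a nonrandom $s_i$. Each label $j$ then enters \eqref{eq:pi} only through $j+\omega_{i,V}$, with its own $\omega_{i,V}$. So $\pi_\theta$ is uniform and the cluster contributes nothing.

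The starting densities and the $q_i$ are bounded. Hence a given unit violates one of the last two conditions with probability $O(h^d)$. For the same reason, given $\omega$ and one unit, another unit is linked to it with probability $O(h^d)$. There are $l^{l-2}$ trees on $l$ given units. Removing leaves one at a time shows that all links of such a tree are present with probability at most $(Ch^d)^{l-1}$. Since $l^{l-2}/l!\le e^l$, the expected number of clusters of size $l\ge2$ is at most $N(CNh^d)^{l-1}$. If $Nh^d$ is small, the two mixtures $\mathbb P_{\pm1}$ therefore satisfy
\[
\mathrm{KL}(\mathbb P_1\|\mathbb P_{-1})\lesssim\eps^{2p}\Bigl(Nh^d+N\sum_{l\ge2}(CNh^d)^{l-1}\Bigr)\lesssim N^2h^{2p\beta+d}.
\]
Choose $h\asymp N^{-2/(2p\beta+d)}$ with a small constant. Then $Nh^d\to0$ because $d>2p\beta$, and the divergence is at most $1/2$. By Le Cam's two point argument \cite[Ch.~2]{Tsy}, it remains to show that $\Psi_k$ does not depend on $\omega$ and that its values for $\theta=\pm1$ differ by at least $c\eps^p$.

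\medskip\noindent\emph{Step 4: The values differ.}
Below, $\alpha\asymp\eps$ and $\alpha'\asymp\eps^m$ are the positive coefficients given by \eqref{eq:chan}. We use Lemma~\ref{lem:rank} in Appendix~\ref{app:rank}, with its notation. The numbers $\xi,\eta$ there depend only on the distributions of $\sigma$ and $\tau$, so none of the following formulas depends on $\omega$.

\emph{Case A, $k=2$.} Here $\Psi_2=\kappa_m(1+\theta\alpha')$, and the difference is of order $\eps^m$.

\emph{Case A, $k=1$.} We have $q\propto1+\sigma(x)\tau(z)$ with $\sigma=s_0$ and $\tau=\alpha+\theta\alpha's_m$. Since $|\eta|\le1$ and $s_m$ is supported in one cell, $\xi=\alpha+O(\alpha'h^d)\asymp\eps$. Hence $\eta=-\xi\int s_0^2+O(\xi^2)$ is negative and of order $\eps$ for both values of $\theta$. As
\[
\Psi_1=1+\frac{\theta\alpha'\eta}{1+\alpha\eta},
\]
the difference is of order $\eps^{m+1}$.

\emph{Case A, $k=0$.} Now $q\propto1+\alpha s_0(x)+\alpha s_m(z)+\theta\alpha's_0(x)s_m(z)$. Division by the product $(1+\alpha s_0(x))(1+\alpha s_m(z))$ does not change $\mu$, and gives the kernel
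\[
1+\lambda\,\bar s_0(x)\,\bar s_m(z),\qquad \lambda=\theta\alpha'-\alpha^2,\qquad \bar s_i=\frac{s_i}{1+\alpha s_i}.
\]
Take $\sigma=\bar s_0$ and $\tau=\lambda\bar s_m$, and put $\Xi=\Xi_{\bar s_0}=\Xi_{\bar s_m}$. Then $\Xi(0)=-\alpha\int s_0^2+O(\alpha^2)$, and $\Xi'$ is bounded near zero. For any $\lambda=O(\eps)$, the equation $\zeta=\Xi(\lambda\zeta)$ has by contraction a unique solution $\zeta(\lambda)$ in $[-1,1]$. It satisfies $|\zeta|\asymp\eps$ and $|\zeta'|\lesssim|\zeta|$. The pair $(\xi,\eta)=(\lambda\zeta,\zeta)$ solves \eqref{eq:xieta}. Since $f\sigma=f\tau=0$,
\[
\Psi_0=\Bigl(\int f\Bigr)^2(1+\lambda\zeta^2),\qquad
\frac{d}{d\lambda}(\lambda\zeta^2)=\zeta^2(1+O(\eps))\asymp\eps^2 .
\]
The two values of $\lambda$ are $2\alpha'$ apart, so the difference is of order $\eps^{m+2}$.

\emph{Case B.} Take $\sigma=\alpha s_0$ and $\tau=f$. Then $\eta=\eta_\theta$ is $O(\eps)$. By \eqref{eq:xieta} and \eqref{eq:norm}, it is a zero of
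\[
\Phi_\theta(t)=\frac1{1+t\,\Xi_f(t)}-\int_D\frac{dx}{1+\alpha\,\Xi_f(t)s_0(x)} .
\]
The moment $\int s_0^l$ is a positive constant times $\sum_j\cos^l(2\pi j/M+\vartheta)$. This sum does not depend on $\vartheta$ for $l<M$. For $l=M$ it equals a constant plus $2^{1-M}M\cos(M\vartheta)$. Since $\Xi_f(0)=\int f>0$, expansion of the integrand gives $|\Phi_1(t)-\Phi_{-1}(t)|\asymp\eps^{r+1}$ for $t$ near zero. In particular, $|\Phi_1(\eta_{-1})-\Phi_1(\eta_1)|\asymp\eps^{r+1}$. The function $\Phi_1$ is Lipschitz near zero, uniformly in $h$, so $|\eta_1-\eta_{-1}|\gtrsim\eps^{r+1}$. Finally,
\[
\Psi_0=\Xi_f(\eta)\int f,\qquad \Psi_1=\Bigl(1+\eta\int f\Bigr)^{-1}.
\]
Both are fixed smooth functions of $\eta$ with nonzero derivative at zero, because $\Xi_f'(0)=(\int f)^2-\int f^2<0$. The difference is therefore at least $c\eps^{r+1}$. \qed

\appendix

\section{Variance of the Monte Carlo estimates}\label{app:var}

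\begin{lemma}\label{lem:var}
Consider a cut integral \eqref{eq:cut} of bounded size whose pieces are observable. Suppose that $|L_\ell(u)|\le C\delta_\ell^{-d}1\{|u|\le C\delta_\ell\}$ with $\delta_\ell\le N^{-1/d}$. For a vertex $v$ of the diagram, let $\Lambda_v$ be the product of the numbers $(N\delta_\ell^d)^{-1}\ge1$ over the cuts at $v$, with one largest factor omitted if the cuts isolate $v$. Then the average of \eqref{eq:H} over all choices of samples has variance at most $CN^{-1}\prod_v\Lambda_v$.
\end{lemma}

\begin{proof}
For a set $\cB$ of pieces, let $H^\cB$ be a copy of $H$ that uses the same samples for the pieces in $\cB$ and independent samples for the others. Expanding the square of the average shows that its variance is at most
\begin{equation}\label{eq:hoef}
\sum_{\cB\ne\varnothing}n^{-|\cB|}\,\E|HH^\cB| .
\end{equation}
By \eqref{eq:piece}, $\E|HH^\cB|$ is bounded by an integral in which the variables of the pieces in $\cB$ occur once. All other variables occur in two copies, and we mark the second copy by a prime. Call $v$ \emph{shared} if it belongs to a piece in $\cB$, and put $y_v'=y_v$ in that case. Isolated vertices are never shared.

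Every variable is connected to a terminal variable, which lies in a compact set, by a bounded number of edges and cuts. Each edge carries a Gaussian factor and each cut has bounded length. These Gaussian factors absorb the factors $e^{|u|}$ in \eqref{eq:piece}. Apart from the kernels $L_\ell$, the integrand is thus at most $C\prod_v\exp(-c|y_v|^2-c|y_v'|^2)$. With this bound the integral factorizes over the unpinned vertices of the diagram.

Let $\mathcal J_v$ be the set of cuts at $v$ whose detached edge lies in a piece from $\cB$. For a cut at $v$ outside $\mathcal J_v$, integration over $u_\ell$ and $u_\ell'$ gives $O(1)$. For $\ell\in\mathcal J_v$,
\[
\int|L_\ell(y_v-u)L_\ell(y_v'-u)|\,du\lesssim\delta_\ell^{-d}\,1\{|y_v-y_v'|\le2C\delta_\ell\}.
\]
A shared vertex therefore contributes at most $CN^{|\mathcal J_v|}\Lambda_v$. If $v$ is not shared and $\mathcal J_v\neq\varnothing$, integration over $y_v'$ cancels the largest factor $\delta_\ell^{-d}$, and $v$ contributes at most $CN^{|\mathcal J_v|-1}\Lambda_v$. Let $l$ be the number of vertices of this second kind. All other vertices contribute $O(1)$.

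Form a graph whose nodes are the pieces in $\cB$ and these $l$ vertices, and whose edges are the cuts in the sets $\mathcal J_v$. A cycle in this graph would give a cycle in the diagram. So the graph is a forest, and $\sum_v|\mathcal J_v|\le|\cB|+l-1$. Hence $\E|HH^\cB|\lesssim N^{|\cB|-1}\prod_v\Lambda_v$, and the lemma follows from \eqref{eq:hoef}.
\end{proof}

\section{Schr\"odinger system for a kernel of rank two}\label{app:rank}

All integrals in this appendix are over $D=[0,1]^d$. For a bounded function $\sigma$ and $|t|\,\|\sigma\|_\infty<1$, define the weighted mean
\[
\Xi_\sigma(t)=\int\frac{\sigma}{1+t\sigma}\Big/\int\frac1{1+t\sigma}.
\]

\begin{lemma}\label{lem:rank}
Let both marginals be uniform on $D$, and let $q(x,z)\propto1+\sigma(x)\tau(z)$ on $D\times D$, where $\|\sigma\|_\infty\|\tau\|_\infty\le\frac12$. There is exactly one pair $(\xi,\eta)$ with $|\xi|\le\|\tau\|_\infty$, $|\eta|\le\|\sigma\|_\infty$ and
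\begin{equation}\label{eq:xieta}
\xi=\Xi_\tau(\eta),\qquad\eta=\Xi_\sigma(\xi).
\end{equation}
It satisfies
\begin{equation}\label{eq:norm}
\int\frac1{1+\xi\sigma}=\int\frac1{1+\eta\tau}=\frac1{1+\xi\eta},\qquad
g^\star=\frac{1+\eta\tau}{1+\eta\int\tau}.
\end{equation}
If $f$ is bounded and $f\sigma=0$, then
\[
\iint f(x)f(z)\,\mu(dx,dz)=(1+\xi\eta)\int f\,\int\frac f{1+\eta\tau}.
\]
\end{lemma}

\begin{proof}
Given the potentials, put $\xi=\int\tau\nu_T/\int\nu_T$ and $\eta=\int\sigma\nu_0/\int\nu_0$. Equation \eqref{eq:sys} says that $\nu_0\propto(1+\xi\sigma)^{-1}$ and $\nu_T\propto(1+\eta\tau)^{-1}$. This gives \eqref{eq:xieta} and the formula for $g^\star$. Conversely, for any solution of \eqref{eq:xieta}, these two functions make both marginal densities of \eqref{eq:mu} constant. After scaling they are the potentials, which proves uniqueness. The first part of \eqref{eq:norm} follows from the identity $1+t\,\Xi_\sigma(t)=1/\int(1+t\sigma)^{-1}$. Finally, if $\sigma(x)=0$, the conditional density of $z$ given $x$ under $\mu$ is $\nu_T/\int\nu_T=(1+\xi\eta)/(1+\eta\tau)$.
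\end{proof}

\end{document}
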